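# Revenue maximization with noisy data via a single order statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Vitercik and Yan showed that empirical revenue maximization loses little revenue when an adversary slightly perturbs every training bid. Their central stability theorem, for second-price auctions with non-anonymous reserves, is proved by following the winner and the runner-up through eight cases. We give a short proof that avoids this case analysis. The auction's revenue is the second-largest number among the bids *and reserves* of the bidders who meet their reserves, so the noise can be handled one bidder at a time. The same inequality covers anonymous reserves, multiple items, and lotteries. It also improves the loss per item from $2\epsilon$ to $\epsilon$, which is optimal.

## 1 Introduction

A seller who tunes an auction on past bids rarely has perfect records. This is a concern because revenue is discontinuous: a small error can move a bid across its reserve and change both the winner and the price. Vitercik and Yan [10] proved that, for several standard mechanism classes, the seller can nonetheless maximize revenue on the corrupted records and obtain a nearly optimal mechanism in the class.

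The work in their proof lies in comparing auctions that may have different winners. We observe that revenue has a formula that does not mention the winner. Figure 1 illustrates it.

| Auction | Bidder 1 | Bidder 2 | Bidder 3 | Winner | Revenue |
|---|---|---|---|---|---|
| Noisy bids, original reserves | 0, 0 | 0, 0 | 30, **20** | 3 | 20 |
| True bids, original reserves | 60, **58** | 0, 0 | 35, 20 | 1 | 58 |
| Noisy bids, reserves lowered by 10 | **52**, 48 | 55, 50 | 30, 10 | 2 | 52 |

Figure 1: In cents, the true bids are $(60,55,35)$, the noisy bids are $(52,55,30)$, and the reserves are $(58,60,20)$. A bidder who meets her reserve lists her bid and reserve, and any other bidder lists two zeros. Revenue is the second-largest listed number. The three winners differ, but entry by entry, the first list is at most the second, and the second is at most the third plus 10.

### 1.1 Contributions and proof overview

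We reprove the main stability theorem of Vitercik and Yan [10, Theorems 3.3 and 3.6], with half their loss bound. Their proof uses two lemmas of four cases each, followed by a decomposition of the optimizer across items. They give further arguments for anonymous reserves and for lotteries. We replace all of these with one identity (Lemma 3.4) and one entrywise comparison. The stability proof uses no outside results.

The expected-revenue guarantees then follow from standard uniform convergence, as in [10]. To cover every bound in their Table 1, we also include their result on item pricing, a class that is not stable. The appendices contain these two arguments, for which we claim no new idea.

### 1.2 Related research

**Learning from noisy bids:** The model and the notion of stability are due to Vitercik and Yan [10]. So is the plan of lowering prices by $\epsilon$, applying empirical optimality, and finishing by monotonicity. We keep that plan and simplify the revenue comparisons it requires. We know of no other published proof of their theorem.

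**Eager reserves:** Viewing a reserve as a bid placed by the seller is folklore. Paes Leme et al. [9] replace bids below their reserves by zero, and invoke monotonicity of revenue in the proof of their Theorem 7. Dudík et al. [4] bound the loss from rounding reserves down while the bids stay fixed. Closest to Lemma 3.4 are the two-bidder *profiles* of Derakhshan et al. [3], introduced to build a linear program. Each valid profile lower-bounds the revenue, and one attains it. Our identity can be read as a compact form of that observation.

**Generalization:** The convergence rates we use are those of Morgenstern and Roughgarden [8] and Balcan et al. [2]. Appendix A follows the counting method of the latter. Dispersion was introduced by Balcan et al. [1].

## 2 Notation

A profile $\boldsymbol v\in\mathbb R_{\ge0}^{nm}$ lists the value $v_{ij}$ of each buyer $i\in[n]$ for each item $j\in[m]$. We drop $j$ when $m=1$. The mechanism with parameters $\boldsymbol r$ earns $\mathrm{rev}_{\boldsymbol r}(\boldsymbol v)$ under truthful bidding. Negative payments are excluded, so we take reserves and prices to be nonnegative. Vector inequalities are entrywise, and a scalar added to a vector is added to every entry.

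In statements about expected revenue, we use the normalization of [10] that revenue lies in $[0,1]$ on all true and noisy profiles. The stability theorems do not need it.

## 3 Learning from perturbed bids

**Noise model:** The true samples $\boldsymbol v^{(1)},\dots,\boldsymbol v^{(L)}$ are independent draws from a distribution $\mathcal D$. The learner sees arbitrary nonnegative vectors $\boldsymbol w^{(1)},\dots,\boldsymbol w^{(L)}$ with
$$\boldsymbol v^{(\ell)}-\epsilon\le\boldsymbol w^{(\ell)}\le\boldsymbol v^{(\ell)}.\tag{1}$$

As noted in [10], other noise models reduce to this one. If $\|\boldsymbol u-\boldsymbol v\|_\infty\le\eta$, then $\boldsymbol w=\max\{\boldsymbol u-\eta,0\}$ satisfies (1) with $\epsilon=2\eta$. For $\sigma^2$-sub-Gaussian errors, however correlated, a union bound shows that $\eta=\sigma\sqrt{2\log(2Lnm/\delta)}$ works with probability at least $1-\delta$.

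**The learner:** Write
$$V(\boldsymbol r)=\frac1L\sum_{\ell=1}^L\mathrm{rev}_{\boldsymbol r}(\boldsymbol v^{(\ell)}),\qquad W(\boldsymbol r)=\frac1L\sum_{\ell=1}^L\mathrm{rev}_{\boldsymbol r}(\boldsymbol w^{(\ell)}),\qquad R(\boldsymbol r)=\mathbb E_{\boldsymbol v\sim\mathcal D}[\mathrm{rev}_{\boldsymbol r}(\boldsymbol v)].$$
The learner returns any maximizer $\hat{\boldsymbol r}$ of $W$ over the class. Its *error* is $\sup_{\boldsymbol r}R(\boldsymbol r)-R(\hat{\boldsymbol r})$.

### 3.1 Stability and convergence

**Definition 3.1** ([10]). A class is *$p$-stable* if, for all samples satisfying (1), every $\boldsymbol r$ and every maximizer $\hat{\boldsymbol r}$ of $W$ satisfy $V(\boldsymbol r)\le V(\hat{\boldsymbol r})+p$. It is *$q$-convergent* if, with probability at least $1-\delta$, $|V(\boldsymbol r)-R(\boldsymbol r)|\le q$ for all $\boldsymbol r$.

**Fact 3.2.** *If a class is $p$-stable and $q$-convergent, then with probability at least $1-\delta$, the error is at most $p+2q$ for every choice of noise satisfying (1).*

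*Proof.* The convergence event depends only on the true samples. On that event, every $\boldsymbol r$ satisfies $R(\boldsymbol r)\le V(\boldsymbol r)+q\le V(\hat{\boldsymbol r})+p+q\le R(\hat{\boldsymbol r})+p+2q$. $\square$

Appendix A verifies that every class below is $q$-convergent with
$$q=O\left(\sqrt{\frac{nm\log(2nm)+\log(1/\delta)}{L}}\right).\tag{2}$$
For a single anonymous reserve, $nm\log(2nm)$ can be replaced by $1$. Table 1 collects the results.

| Class | Stability in [10] | Stability here | Error |
|---|---|---|---|
| One item, anonymous reserve | $2\epsilon$ | $\epsilon$ | $\epsilon+\tilde O(\sqrt{1/L})$ |
| $m$ items, non-anonymous reserves | $2m\epsilon$ | $m\epsilon$ | $m\epsilon+\tilde O(\sqrt{nm/L})$ |
| Lotteries | $n\epsilon$ | $n\epsilon$ | $n\epsilon+\tilde O(\sqrt{nm/L})$ |
| Item pricing, densities at most $\kappa$ | n/a | n/a | $\tilde O(nm^2(\kappa\epsilon+\sqrt{1/L}))$ |

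Table 1: The guarantees proved in this paper.

### 3.2 Second-price auctions with reserves

In the single-item auction with reserves $\boldsymbol r$, call bidder $i$ *active* if $v_i\ge r_i$. A highest active bidder wins. She pays the maximum of her own reserve and the other active bids. If nobody is active, the revenue is zero.

**Theorem 3.3.** *The class of single-item second-price auctions is $\epsilon$-stable, with either non-anonymous or anonymous reserves.*

*Proof.* Let $\boldsymbol x(\boldsymbol r,\boldsymbol v)$ be the list of $2n$ nonnegative numbers to which bidder $i$ contributes the pair $(v_i,r_i)$ if she is active and $(0,0)$ otherwise.

**Lemma 3.4.** *The revenue $\mathrm{rev}_{\boldsymbol r}(\boldsymbol v)$ is the second-largest entry of $\boldsymbol x(\boldsymbol r,\boldsymbol v)$, counting multiplicity.*

*Proof of Lemma 3.4.* If nobody is active, both are zero. Otherwise, the winner's bid is a largest entry, since the first entry of each pair is at least the second. Delete it. The largest entry left is the maximum of the winner's reserve and the other active bids, which is her payment. $\square$

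Let $\boldsymbol w\ge0$ satisfy $\boldsymbol v-\epsilon\le\boldsymbol w\le\boldsymbol v$, and put $r_i^\epsilon=\max\{r_i-\epsilon,0\}$. Equal reserves remain equal, so $\boldsymbol r^\epsilon$ belongs to the same class as $\boldsymbol r$. For each bidder,
$$w_i\ge r_i\quad\Longrightarrow\quad v_i\ge r_i\quad\Longrightarrow\quad w_i\ge r_i^\epsilon.$$
Since also $(w_i,r_i)\le(v_i,r_i)\le(w_i,r_i^\epsilon)+\epsilon$, and all entries are nonnegative,
$$\boldsymbol x(\boldsymbol r,\boldsymbol w)\le\boldsymbol x(\boldsymbol r,\boldsymbol v)\le\boldsymbol x(\boldsymbol r^\epsilon,\boldsymbol w)+\epsilon.$$
Taking second-largest entries preserves entrywise inequalities and commutes with adding a constant. By Lemma 3.4,
$$\mathrm{rev}_{\boldsymbol r}(\boldsymbol w)\le\mathrm{rev}_{\boldsymbol r}(\boldsymbol v)\le\mathrm{rev}_{\boldsymbol r^\epsilon}(\boldsymbol w)+\epsilon.\tag{3}$$
Averaging (3) over the samples and using that $\hat{\boldsymbol r}$ maximizes $W$, we conclude that
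$$V(\boldsymbol r)\le W(\boldsymbol r^\epsilon)+\epsilon\le W(\hat{\boldsymbol r})+\epsilon\le V(\hat{\boldsymbol r})+\epsilon.\tag{4}$$
This proves the theorem. $\square$

With $m$ items and additive buyers, the seller runs one such auction per item, using reserves $r_{ij}$.

**Corollary 3.5.** *This multi-item class is $m\epsilon$-stable. With probability at least $1-\delta$, the error is at most $m\epsilon+2q$, with $q$ as in (2).*

*Proof.* Summing over the items gives (3), and hence (4), with additive term $m\epsilon$. Apply Fact 3.2. $\square$

### 3.3 Single-priced lotteries

Now the buyers are unit-demand and there are at least $n$ copies of each item. Buyer $i$ may pay $r_{i0}$ to receive one random item, which is item $j$ with probability $r_{ij}$. She accepts exactly when $\sum_{j=1}^m r_{ij}v_{ij}\ge r_{i0}$. The learner chooses both the prices and the probabilities.

**Corollary 3.6.** *The class of lotteries is $n\epsilon$-stable. With probability at least $1-\delta$, the error is at most $n\epsilon+2q$, with $q$ as in (2).*

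*Proof.* Buyer $i$ pays what she would pay in a one-bidder auction with reserve $r_{i0}$ and bid $\sum_{j=1}^m r_{ij}v_{ij}$. This bid is an average of her values, so the noise lowers it by an amount in $[0,\epsilon]$ and leaves it nonnegative. Let $\boldsymbol r^\epsilon$ replace each price by $\max\{r_{i0}-\epsilon,0\}$ and keep the probabilities. Summing over the buyers gives (3), and hence (4), with additive term $n\epsilon$. Apply Fact 3.2. $\square$

The noise terms in both corollaries are exact. The following version of [10, Propositions 3.8 and 3.11] uses point masses, as they do.

**Proposition 3.7.** *Let $s=m$ for auctions and $s=n$ for lotteries, and let $0<\epsilon\le1/(2s)$. For every deterministic learner and every $L$, there are a point mass $\mathcal D$ and noisy samples satisfying (1) on which the learner's error is at least $s\epsilon$.*

*Proof.* For auctions, let all bidders but the first have zero values. For lotteries, let each buyer value all items equally. Either way, a mechanism amounts to posted prices $\rho_1,\dots,\rho_s$ facing values $a_1,\dots,a_s$, and the optimal revenue is $\sum_h a_h$.

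Show the learner $L$ copies of the profile in which every $a_h$ equals $\epsilon$, and let $\rho_1,\dots,\rho_s$ be its prices. Choose the true value $a_h$ to be $2\epsilon$ if $\rho_h\le\epsilon$, and $\epsilon$ otherwise. Then (1) holds, and each price loses at least $\epsilon$. $\square$

For a point mass, $V=R$, so the stability constants cannot be improved either.

### 3.4 Item pricing via dispersion

Under item pricing, there is one copy of each item and unit-demand buyers arrive in order. Buyer $i$ takes an available item of highest utility $v_{ij}-r_{ij}$, provided that utility is nonnegative. Ties are broken in a fixed order. Vitercik and Yan show that this class is not stable, and use the following condition instead.

**Definition 3.8** ([1, 10]). The true samples are *$(\gamma,k)$-dispersed* if, for every $\boldsymbol r\in\mathbb R^{nm}$, at most $k$ of them contain a buyer who has a utility in $[0,\gamma]$ or has utilities for two distinct items within $\gamma$ of each other.

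**Theorem 3.9** ([10, Theorem 3.13 and Lemma 3.15]). *Suppose $\|\boldsymbol v^{(\ell)}-\boldsymbol w^{(\ell)}\|_\infty\le\epsilon$ for all $\ell$.*

1. *With probability at least $1-\delta$, if the true samples are $(2\epsilon,k)$-dispersed, then the error is at most $2k/L+2q$, with $q$ as in (2).*
2. *Suppose values lie in $[0,1]$ and each buyer's values for any two distinct items have joint density at most $\kappa$. (If $m=1$, suppose each value has density at most $\kappa$.) With probability at least $1-\delta$, the true samples are $(2\epsilon,k)$-dispersed with $k=4Lnm^2\kappa\epsilon+nm^2\sqrt{2L\log(2nm^2/\delta)}$.*

Appendix B gives a condensed form of their proof.

## 4 Conclusions

Once reserves are listed alongside bids, the revenue of a second-price auction is an order statistic. Stability under noise, with the optimal constant, then follows by comparing one bidder at a time.

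**Future directions:** The argument relies on discarding inactive bidders before choosing the winner. If the winner is chosen first, the left inequality of (3) fails. For example, with reserves $(0.5,1)$, raising the bids from $(0.5,0.49)$ to $(0.5,0.51)$ lowers revenue from $0.5$ to $0$. It would be useful to characterize the mechanism classes that admit a comparison like (3).

## A Proof of the convergence bound (Section 3.1)

The *pseudo-dimension* of a function class is the largest $K$ for which there are inputs $y_1,\dots,y_K$ and thresholds $z_1,\dots,z_K$ such that $(\mathbf 1\{f(y_h)>z_h\})_{h\le K}$ takes all $2^K$ values as $f$ ranges over the class. We use two standard results.

- For a class of $[0,1]$-valued functions with pseudo-dimension at most $D$, where $D\ge1$, with probability at least $1-\delta$ all averages over $L$ i.i.d. samples are within $O(\sqrt{(D+\log(1/\delta))/L})$ of their expectations [6].
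- Any $N\ge d$ affine functions on $\mathbb R^d$ realize at most $(8eN/d)^d$ sign vectors in $\{-,0,+\}^N$. This is Warren's bound, in the form given in [5].

Each of our classes has $d$ parameters and, for each fixed $\boldsymbol v$, has $t$ affine functions of $\boldsymbol r$ whose signs determine an affine formula for the revenue:

- **Non-anonymous auctions.** Take all $r_{ij}-v_{i'j}$. Their signs determine the active bidders and whether each winner pays her reserve or another bid. Here $d=nm$ and $t=n^2m$.
- **One anonymous reserve.** Compare it with the two highest bids. Here $d=1$ and $t\le2$.
- **Lotteries.** Take all $\sum_{j=1}^m r_{ij}v_{ij}-r_{i0}$, whose signs determine who pays. Here $d=n(m+1)$ and $t=n$.
- **Item pricing.** Take each buyer's utilities and their pairwise differences, whose signs determine all purchases. Here $d=nm$ and $t\le nm^2$.

Fix $K\ge d$ profiles and thresholds. Their $Kt$ affine functions divide the parameters into at most $(8eKt/d)^d$ sign classes. On each class the $K$ revenues are affine, so comparing them with the thresholds yields at most $(8eK/d)^d$ patterns. Realizing every pattern therefore requires $2^K\le(8eKt/d)^{2d}$, which forces $K/d=O(\log(2t))$. The pseudo-dimension is thus $O(d\log(2t))$. This proves (2) and its anonymous version. $\square$

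## B Proof of the item-pricing guarantee (Section 3.4)

*Proof of Theorem 3.9.* For part 1, fix $\boldsymbol r$ and apply dispersion at $\boldsymbol r-\epsilon$. On all but $k$ samples, every utility under $\boldsymbol r$ has absolute value greater than $\epsilon$, and any two utilities of the same buyer differ by more than $2\epsilon$. On these samples the noise changes neither the signs nor the order of any buyer's utilities, so it changes no purchase. Hence $|V(\boldsymbol r)-W(\boldsymbol r)|\le k/L$ for all $\boldsymbol r$, and
$$V(\boldsymbol r)\le W(\boldsymbol r)+k/L\le W(\hat{\boldsymbol r})+k/L\le V(\hat{\boldsymbol r})+2k/L.$$
The calculation in Fact 3.2 now gives the error bound.

For part 2, consider the variables $v_{ij}$ and $v_{ij}-v_{ij'}$ with $j<j'$, of which there are at most $nm^2$. Each has density at most $\kappa$, by integrating the joint density over a coordinate in $[0,1]$.

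By the Dvoretzky–Kiefer–Wolfowitz inequality [7], the empirical distribution function of $L$ i.i.d. samples is uniformly within $a$ of the true one, except with probability $2e^{-2La^2}$. Take $a=\sqrt{\log(2nm^2/\delta)/(2L)}$ and apply a union bound. With probability at least $1-\delta$, each variable falls in any closed interval of length $4\epsilon$ on at most $L(4\kappa\epsilon+2a)$ samples.

For any $\boldsymbol r$, each condition in Definition 3.8 with $\gamma=2\epsilon$ places one of these variables in one such interval. Summing over the variables gives the stated $k$. $\square$
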